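# A Bayesian Learning Automaton in Fuzzy Environments with an Optimal Convergence Rate Sublinear in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Di, Li and Li stated that their Bayesian learning automaton BIFLA is $\epsilon$-optimal in fuzzy environments: in each environment, a large enough threshold gives accuracy $1-\epsilon$. Their theorem does not bound the number of interactions. The best known bounds come from best-arm identification and are of order $R\Delta^{-2}\ln(1/\epsilon)$ for $R$ actions and reward gap $\Delta$. This paper determines the optimal coefficient of $\ln(1/\epsilon)$, where $\epsilon$ is the error probability in the environment at hand, and shows that it is sublinear in $R$.

Over environments with gap at least $\Delta$, the optimal coefficient is $(2+o(1))R/(\Delta^2\ln^2R)$ when $\Delta\ln R\to0$. It is $\Theta(R^{1-1/\lfloor1/\Delta\rfloor})$ for fixed $\Delta<1/2$ with $1/\Delta$ not an integer. We also determine the price of not knowing the gap. The upper bounds are attained by a Bayesian automaton that is $\epsilon$-optimal in every environment, and the lower bounds hold for all schemes.

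**Keywords:** Learning automaton, Bayesian inference, Fuzzy environment, $\epsilon$-optimality, Best-arm identification

## 1. Introduction

A learning automaton (LA) repeatedly selects one of $R$ actions, observes random feedback, and finally commits to one action [1]. It is judged by its accuracy and by its convergence rate, which is the expected number of interactions. A scheme is $\epsilon$-optimal if, in each environment, its accuracy tends to one as its parameter grows. Proofs of this property exist for several schemes with binary feedback, including Bayesian pursuit schemes [2].

Di, Li and Li [3] studied fuzzy environments, whose feedback takes $Q+1$ values in $[0,1]$, and introduced the scheme BIFLA. Their main result [3, Theorem 2] is that BIFLA reaches accuracy $1-\epsilon$ for a suitable threshold, which depends on $\epsilon$ and on the environment. They measure the convergence rate at a given accuracy by simulation, one environment at a time.

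The strongest known guarantees for this problem come from best-arm identification [4]–[8]. They give $(H(\mathbf D)+o(1))\ln(1/\epsilon)$ interactions, where the characteristic time $H(\mathbf D)$ is of order $R/\Delta^2$ in the worst case. This is optimal if one parameter value must give accuracy $1-\epsilon$ in all environments at once. The $\epsilon$-optimality in [3] makes no such demand, and we show that its true cost is of smaller order. Our contributions are the following.

1. We give a weighted Bayesian LA, called WBLA, which is $\epsilon$-optimal with an explicit error bound and an explicit convergence rate (Theorem 1).

2. We find the optimal worst-case coefficient of $\ln(1/\epsilon)$ over environments with gap at least $\Delta$. It is $(2+o(1))R/(\Delta^2\ln^2R)$ for small gaps and a power of $R$ below one for fixed gaps (Theorem 2).

3. For schemes that know nothing about the gap, the best bound proportional to $\Delta^{-2}$ is $(1+o(1))R/(32\Delta^2)$. The saving of $\ln^2R$ can be kept at the price of a factor $\ln^\gamma(e/\Delta)$ if and only if $\gamma>2$ (Theorem 3).

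4. A single scheme has coefficient at most $(1+o(1))R^{-(1-o(1))\Delta}H(\mathbf D)$ in every environment, and this exponent is optimal (Theorem 4).

Section 2 formulates the problem and reviews the known bounds. Section 3 presents WBLA and proves the upper and lower bounds. Section 4 compares them with the state of the art, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Formulation of the Problem

There are $R\ge2$ actions, and the feedback values are $\beta_q=q/Q$ for $q=0,\dots,Q$. An environment is a stochastic matrix $\mathbf D$ whose row $\mathbf d_r$ is the law of the feedback to action $r$. Zero entries are allowed.

The expected reward of action $r$ is $\xi_r(\mathbf D)=\sum_qd_{r,q}\beta_q$. Write $\xi_{(1)}\ge\xi_{(2)}\ge\cdots$ for the ordered rewards and $\Delta(\mathbf D)=\xi_{(1)}-\xi_{(2)}$ for the gap. Put
$$
\mathcal D=\{\mathbf D:\Delta(\mathbf D)>0\},\qquad \mathcal D_\Delta=\{\mathbf D:\Delta(\mathbf D)\ge\Delta\}.
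$$
The optimal action of $\mathbf D\in\mathcal D$ is denoted by $m(\mathbf D)$.

A *scheme* is a family of possibly randomized rules, indexed by a threshold $\mathcal T\ge1$, for selecting actions, stopping at a time $\tau$, and outputting an action. Let $\epsilon_{\mathcal T}(\mathbf D)$ be the probability that the output is not $m(\mathbf D)$. The scheme is *$\epsilon$-optimal* on a class if, for each $\mathbf D$ in the class, $\mathrm E_{\mathbf D}\tau<\infty$ and $\epsilon_{\mathcal T}(\mathbf D)\to0$ as $\mathcal T\to\infty$. Its *unit cost* is
$$
C(\mathbf D)=\limsup_{\mathcal T\to\infty}\frac{\mathrm E_{\mathbf D}\tau}{I_{\mathcal T}(\mathbf D)},\qquad I_{\mathcal T}(\mathbf D)=\ln\frac1{\epsilon_{\mathcal T}(\mathbf D)}. \tag{1}
$$
This is the asymptotic form of the comparison between convergence rate and accuracy used in [3]. The optimal worst-case unit cost is
$$
C^*(R,\Delta)=\inf\ \sup_{\mathbf D\in\mathcal D_\Delta}C(\mathbf D),
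$$
where the infimum is over all schemes that are $\epsilon$-optimal on $\mathcal D_\Delta$. None of our bounds on unit costs depends on $Q$.

For $\mathbf N\in[0,\infty)^R$, write $|\mathbf N|=\sum_rN_r$ and
$$
K_{\mathbf N}(\mathbf D,\mathbf D')=\sum_rN_r\,\mathrm{KL}(\mathbf d_r\|\mathbf d'_r),
$$
with $0\cdot\infty=0$. The environments in which $m$ is not the unique optimal action form the set
$$
\mathrm{Alt}_m=\{\mathbf D':\max_{r\ne m}\xi_r(\mathbf D')\ge\xi_m(\mathbf D')\}.
$$
Since the feedback lies in $[0,1]$, Pinsker's inequality gives
$$
K_{\mathbf N}(\mathbf D,\mathbf D')\ge2\sum_rN_rv_r^2,\qquad v_r=\xi_r(\mathbf D')-\xi_r(\mathbf D). \tag{2}
$$
If $m=m(\mathbf D)$ and $\mathbf D'\in\mathrm{Alt}_m$, then $v_a-v_m\ge\Delta(\mathbf D)$ for some $a\ne m$. Hence
$$
K_{\mathbf 1}(\mathbf D,\mathbf D')\ge\Delta(\mathbf D)^2,\qquad \mathbf 1=(1,\dots,1). \tag{3}
$$

### 2.2. Known Bounds on the Convergence Rate

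The characteristic time of Garivier and Kaufmann [5], which goes back to Chernoff [9], is
$$
H(\mathbf D)=\inf\{|\mathbf N|:K_{\mathbf N}(\mathbf D,\mathbf D')\ge1\text{ for all }\mathbf D'\in\mathrm{Alt}_{m(\mathbf D)}\}. \tag{4}
$$
By (3), $H(\mathbf D)\le R/\Delta(\mathbf D)^2$. Allowing ties in $\mathrm{Alt}_m$ does not change the usual value of $H$. Indeed, mixing each row of $\mathbf D'$ with a suitable law of weight $\eta$ breaks the ties and raises each divergence by at most $-\ln(1-\eta)$.

Track-and-Stop [5] has error at most $e^{-\mathcal T}$ and $\mathrm E_{\mathbf D}\tau\sim H(\mathbf D)\mathcal T$ for binary feedback. It was extended to nonparametric rewards in [6], and Degenne and Serré [7] prove a general theorem that covers finite alphabets. These results give $C(\mathbf D)\le H(\mathbf D)$. Recent finite-confidence bounds for Gaussian rewards [8] also contain a multiple of $\ln(1/\epsilon)$ for every action. Mannor and Tsitsiklis [4] removed the factor $R$ from the logarithmic term when the expected rewards are known up to permutation. Our schemes do not know these rewards.

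Our lower bounds use the following inequality [10, Lemma 1]. Suppose that corresponding rows of $\mathbf D$ and $\mathbf D'$ have the same support and that $\tau$ is almost surely finite. Let $n_r(t)$ count the selections of action $r$ up to time $t$. Then every event $E$ determined by time $\tau$ satisfies
$$
\sum_r\mathrm E_{\mathbf D}[n_r(\tau)]\,\mathrm{KL}(\mathbf d_r\|\mathbf d'_r)\ge\mathrm{kl}\big(\mathrm P_{\mathbf D}(E),\mathrm P_{\mathbf D'}(E)\big), \tag{5}
$$
where $\mathrm{kl}$ is the binary divergence.

Several other ingredients have precedents. Tchamkerten and Telatar [11], [12] used the normalization in (1) for feedback coding over unknown channels and studied when optimal exponents are universally attainable. Error exponents that vary with the unknown parameter appear in competitive testing [13] and in fixed-budget best-arm identification [14]. Our stopping statistic is the prior-posterior ratio of [15], and the use of a short pilot stage follows Kiefer and Sacks [16]. What is new here is the choice of weights, the ladder criterion of Lemmas 3 and 4, and the resulting optimal rates.

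## 3. Weighted Bayesian Learning Automaton Scheme in Fuzzy Environments

The scheme exploits an asymmetry between two kinds of mistake. If the automaton overlooks the optimal action among many poor ones, it believes that the best reward is lower than it really is. Ruling this out requires sampling all the poor actions. If instead it overrates its current favourite, sampling that one action is enough.

WBLA therefore demands more evidence when the best reward looks low. This makes the first mistake much rarer, while the second remains cheap to prevent.

### 3.1. Bayesian Inference with Weighted Evidence

Let $f_{r,q}(t)$ count the occurrences of feedback $\beta_q$ for action $r$, and let $\hat{\mathbf D}(t)$ be the empirical matrix. Give the rows independent uniform Dirichlet priors. The ratio of the posterior density to the prior density at $\mathbf D'$ is
$$
B_t(\mathbf D')=\prod_r\left[\binom{n_r+Q}{Q}\frac{n_r!}{\prod_qf_{r,q}!}\prod_q(d'_{r,q})^{f_{r,q}}\right].
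$$
The multinomial probability in row $r$ is at most $\exp\{-n_r\mathrm{KL}(\hat{\mathbf d}_r\|\mathbf d'_r)\}$. Consequently,
$$
-\ln B_t(\mathbf D')\ge K_{\mathbf n(t)}(\hat{\mathbf D}(t),\mathbf D')-RQ\ln(t+1). \tag{6}
$$

A *weight* is a bounded nonnegative function $w$ on the set of all environments. Call $\mathbf N$ *feasible* for $\mathbf D\in\mathcal D$ if
$$
K_{\mathbf N}(\mathbf D,\mathbf D')\ge w(\mathbf D')\quad\text{for all }\mathbf D'\in\mathrm{Alt}_{m(\mathbf D)}.
$$
Let $V_w(\mathbf D)$ be the infimum of $|\mathbf N|$ over feasible vectors. By (3), $V_w(\mathbf D)\le R\sup w/\Delta(\mathbf D)^2$. The constant weight $1$ gives $V_w=H$.

### 3.2. The WBLA Scheme

Fix a weight $w$ and a threshold $\mathcal T$.

**1) Initialization.** Select each action $n_0=\lceil\sqrt{\mathcal T}\rceil$ times, and let $\tilde{\mathbf D}$ be the empirical matrix. If $\tilde{\mathbf D}\in\mathcal D$, choose $\tilde{\mathbf N}$ feasible for $\tilde{\mathbf D}$ with $|\tilde{\mathbf N}|\le V_w(\tilde{\mathbf D})+1/\mathcal T$. Otherwise put $\tilde{\mathbf N}=\mathbf 0$. Set
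$$
\mathbf N^\circ=\tilde{\mathbf N}+\rho\mathbf 1,\qquad\rho=\mathcal T^{-1/10}.
$$

**2) Action Selection.** Select an action minimizing $n_r/N_r^\circ$.

**3) State Update.** Increase the count of the observed feedback by one.

**4) Convergence Judgment.** Stop as soon as some action $m$ satisfies
$$
B_t(\mathbf D')\le\exp\{-\mathcal Tw(\mathbf D')-\sqrt{\mathcal T}\}\quad\text{for all }\mathbf D'\in\mathrm{Alt}_m, \tag{7}
$$
and output the smallest such $m$.

> **Algorithm 1** WBLA
>
> **Require:** a weight $w$ and a threshold $\mathcal T$.
>
> 1. Select each action $n_0$ times and compute $\mathbf N^\circ$.
> 2. While no action satisfies (7), select an action minimizing $n_r/N^\circ_r$ and update its counts.
> 3. Output the smallest action satisfying (7).

### 3.3. Theoretical Analyses

#### 3.3.1. $\epsilon$-Optimality

**Lemma 1.** *In every $\mathbf D\in\mathcal D$, WBLA outputs a wrong action with probability at most $\exp\{-\mathcal Tw(\mathbf D)-\sqrt{\mathcal T}\}$.*

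*Proof.* The process $1/B_t(\mathbf D)$ is the prior average of the likelihood ratios against $\mathbf D$. Under $\mathbf D$ it is therefore a nonnegative supermartingale starting at $1$. If the output $m$ is wrong, then $\mathbf D\in\mathrm{Alt}_m$, so by (7) this process has reached $\exp\{\mathcal Tw(\mathbf D)+\sqrt{\mathcal T}\}$. Ville's maximal inequality gives the claim. □

**Lemma 2.** *For every $\mathbf D\in\mathcal D$, WBLA has $\mathrm E_{\mathbf D}\tau<\infty$ and $\limsup_{\mathcal T\to\infty}\mathrm E_{\mathbf D}\tau/\mathcal T\le V_w(\mathbf D)$.*

*Proof.* Write $m=m(\mathbf D)$ and $\Delta=\Delta(\mathbf D)$. Constants in this proof may depend on $\mathbf D,R,Q,w$, but not on $\mathcal T$. Generate an infinite i.i.d. feedback sequence for each action in advance, and let the selection rule run forever.

After the initialization, as long as some action has $n_r<sN^\circ_r$, the selected action has this property too. Action $r$ can be selected in this way at most $\lceil sN^\circ_r\rceil$ times. Hence, for every $s>0$,
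$$
t\ge R(n_0+1)+s|\mathbf N^\circ|\quad\Longrightarrow\quad\mathbf n(t)\ge s\mathbf N^\circ. \tag{8}
$$

*The typical event.* Let $\zeta=\mathcal T^{-1/8}$. Let $\mathcal G$ be the event that, for all $r,q$ and $n\ge n_0$, the frequency of $\beta_q$ among the first $n$ responses to action $r$ lies in $[e^{-\zeta}d_{r,q},e^{\zeta}d_{r,q}]$. Zero entries satisfy this almost surely. Applying Hoeffding's inequality to the other entries gives
$$
\mathrm P(\mathcal G^c)=O\big(\zeta^{-2}e^{-c\mathcal T^{1/4}}\big)\quad\text{for some }c>0. \tag{9}
$$

Work on $\mathcal G$ with $\mathcal T$ large. Let $\mathbf U,\mathbf W$ be any two of $\mathbf D$, $\tilde{\mathbf D}$ and $\hat{\mathbf D}(t)$, where $t\ge Rn_0$. Both have optimal action $m$ and squared gap at least $\Delta^2/2$. Their entries satisfy $U_{r,q}\ge e^{-2\zeta}W_{r,q}$, and the entropies of corresponding rows differ by $O(\zeta)$. Writing each divergence as cross-entropy minus entropy, we obtain
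$$
K_{\mathbf N}(\mathbf U,\mathbf D')\ge e^{-2\zeta}K_{\mathbf N}(\mathbf W,\mathbf D')-O(\zeta)|\mathbf N|, \tag{10}
$$
uniformly in $\mathbf N$ and $\mathbf D'$.

Take $\mathbf N$ feasible for $\mathbf D$ with $|\mathbf N|\le V_w(\mathbf D)+\zeta$. By (3) and (10), the vector $e^{2\zeta}\mathbf N+c'\zeta\mathbf 1$ is feasible for $\tilde{\mathbf D}$ if $c'$ is a large enough constant. Thus $|\mathbf N^\circ|\le V_w(\mathbf D)+o(1)$.

Since $\zeta=o(\rho)$, a second use of (3) and (10) gives
$$
K_{\mathbf N^\circ}(\hat{\mathbf D}(t),\mathbf D')\ge e^{-2\zeta}w(\mathbf D')+\rho\Delta^2/4\quad\text{for all }\mathbf D'\in\mathrm{Alt}_m.
$$
Apply (8) with $s=e^{2\zeta}\mathcal T$. At some time $t\le(V_w(\mathbf D)+o(1))\mathcal T$, every $\mathbf D'\in\mathrm{Alt}_m$ satisfies
$$
K_{\mathbf n(t)}(\hat{\mathbf D}(t),\mathbf D')\ge\mathcal Tw(\mathbf D')+\mathcal T^{9/10}\Delta^2/4.
$$
By (6), condition (7) then holds. So $\tau\le(V_w(\mathbf D)+o(1))\mathcal T$ on $\mathcal G$.

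*The remaining event.* A positive gap of $\tilde{\mathbf D}$ is at least $1/(Qn_0)$. Hence we always have $|\mathbf N^\circ|=O(\mathcal T)$, and (8) gives
$$
\min_rn_r(t)\ge c''\mathcal T^{-2}\big(t-R(n_0+1)\big)
$$
for a constant $c''>0$.

Let $n_*$ be the smallest integer such that all empirical means based on at least $n_*$ responses are within $\Delta/4$ of their expectations. By Hoeffding's inequality, $\mathrm En_*^2<\infty$. Once $\min_rn_r(t)\ge n_*$, inequality (3) gives
$$
K_{\mathbf n(t)}(\hat{\mathbf D}(t),\mathbf D')\ge\frac{\Delta^2}{4}\min_rn_r(t)\quad\text{for all }\mathbf D'\in\mathrm{Alt}_m.
$$
Together with (6), this yields $\tau=O(\mathcal T^4+\mathcal T^2n_*)$ for all $\mathcal T\ge1$. Therefore $\mathrm E\tau^2=O(\mathcal T^8)$. The Cauchy–Schwarz inequality and (9) now give $\mathrm E[\tau;\mathcal G^c]\to0$. □

The two lemmas give the following quantitative form of $\epsilon$-optimality.

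**Theorem 1 ($\epsilon$-optimality).** *For every weight $w$, WBLA is $\epsilon$-optimal on $\mathcal D$, and $\sup_{\mathbf D\in\mathcal D}\epsilon_{\mathcal T}(\mathbf D)\le e^{-\sqrt{\mathcal T}}$. If $w(\mathbf D)>0$, then*
$$
C(\mathbf D)\le V_w(\mathbf D)/w(\mathbf D).
$$
*More precisely, as $\epsilon\to0$, the threshold $\mathcal T=\ln(1/\epsilon)/w(\mathbf D)$ gives accuracy at least $1-\epsilon$ in $\mathbf D$ with at most $(V_w(\mathbf D)/w(\mathbf D)+o(1))\ln(1/\epsilon)$ expected interactions.*

#### 3.3.2. The Ladder Criterion

We now ask for which functions $\varphi$ a scheme can have unit cost about $R/(2\varphi(\Delta(\mathbf D))^2)$ in all environments.

A *ladder* is a sequence $\mathbf x$ with $0=x_0<x_1<\dots<x_J\le1$ and $J\ge1$. Its steps are $g_j=x_j-x_{j-1}$. For a nondecreasing function $\varphi:[0,1]\to[0,\infty)$, define
$$
\pi_\varphi(\mathbf x)=\Big(\frac{x_1}{x_J}\Big)^2\prod_{j=1}^J\Big(\frac{\varphi(g_j)}{x_j}\Big)^2. \tag{11}
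$$
The next two lemmas show that, up to explicit correction factors, the cost is attainable exactly when $\pi_\varphi\le R$ on all ladders.

**Lemma 3 (sufficiency).** *There is an absolute constant $A$ with the following property. Let $\Pi\ge3$ and $0<\theta<1$, and suppose that $\pi_\varphi(\mathbf x)\le\Pi$ for every ladder. Then there is a weight for which WBLA satisfies*
$$
C(\mathbf D)\le\frac{R+A\theta^{-2}\,\Pi\ln^6\Pi}{2\varphi\big((1-\theta)\Delta(\mathbf D)\big)^2} \tag{12}
$$
*for every $\mathbf D\in\mathcal D$ at which the denominator is positive.*

*Proof.* Put $\Lambda=\ln\Pi\ge1$ and
$$
L=5\Lambda,\qquad\sigma=\frac{\theta}{6L},\qquad\nu=2+\frac{2\Lambda}{\sigma},\qquad\eta=\frac1{4\nu},\qquad k=\Big\lceil\frac{\Pi}{\eta^2}\Big\rceil .
$$

*Step 1: bounds on $\varphi$.* One-step ladders give $\varphi(z)^2\le\Pi z^2$ for $z>0$.

Suppose that $g>0$ and $Jg\le\min\{1,\varphi(g)\}$ for an integer $J\ge1$. The ladder $x_j=jg$ gives
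$$
\Pi\ge(J^{J-1}/J!)^2\ge2^{J-2}.
$$
The last inequality holds for $J=1,2$, and from $J=2$ on the successive ratios of $J^{J-1}/J!$ are $(1+1/J)^{J-1}\ge3/2$. Thus $J\le2+\log_2\Pi$. Since $3+\log_2\Pi\le L$, we conclude that
$$
\min\{1,\varphi(g)\}\le Lg\qquad(0<g\le1). \tag{13}
$$

*Step 2: a potential.* For $0<x\le1$, let
$$
F(x)=\sup\ \frac1{x_J^2}\prod_{j=2}^J\Big(\frac{\varphi(g_j)}{x_j}\Big)^2,
$$
where the supremum is over ladders with $x_1=x$. Lowering $x_1$ cannot decrease this expression, so $F$ is nonincreasing. Moreover,
$$
\varphi(x)^2F(x)\le\Pi,\qquad 1\le x^2F(x)\le\Pi, \tag{14}
$$
$$
\varphi(y-x)^2F(y)\le y^2F(x)\qquad(x<y\le1). \tag{15}
$$
The first inequality in (14) is the hypothesis. For the second, the ladder with $J=1$ contributes $x^{-2}$, and any other contributes at most $\varphi(x_2)^2F(x_2)/x_2^2\le\Pi/x^2$. Inequality (15) follows by inserting $x$ before the first rung of a ladder that starts at $y$.

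Since $F$ may jump, we smooth it by setting
$$
G(x)=\sup_{0<t\le1}t^\nu F(tx).
$$
Then $G$ is finite and nonincreasing, and $G\ge F$. By Bernoulli's inequality,
$$
G((1-2\eta)x)\le(1-2\eta)^{-\nu}G(x)\le2G(x). \tag{16}
$$
For $0<u\le z\le1$ we also have
$$
\varphi(u)^2G(z)\le\max\{1,\ \varphi(u)^2F((1-\sigma)z)\}. \tag{17}
$$
Indeed, the values $t\ge1-\sigma$ are covered by the second term. For $t<1-\sigma$, Step 1 and (14) give
$$
\varphi(u)^2t^\nu F(tz)\le\Pi^2t^{\nu-2}\le\Pi^2e^{-\sigma(\nu-2)}=1.
$$

*Step 3: the weight.* With the convention $\xi_{(r)}=0$ for $r>R$, define
$$
b(\mathbf D)=\frac1k\sum_{r=2}^{k+1}\xi_{(r)},\qquad X(\mathbf D)=\xi_{(1)}-b(\mathbf D).
$$
Thus $X$ is the height of the best reward above a level that a few actions can hardly move, and $\Delta(\mathbf D)\le X(\mathbf D)\le1$. Set
$$
w(\mathbf D)=\varphi\big((1-\theta)\Delta(\mathbf D)\big)^2\,G(X(\mathbf D))
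$$
on $\mathcal D$, and $w=0$ elsewhere. Since $(1-\theta)\Delta(\mathbf D)\le(1-\sigma)X(\mathbf D)$, inequalities (17) and (14) give $w\le\Pi$.

*Step 4: a feasible vector.* Fix $\mathbf D\in\mathcal D$, and write $m=m(\mathbf D)$ and $X=X(\mathbf D)$. Let $S$ consist of the $\min\{k+1,R\}$ best actions. Every action outside $S$ has reward at most $b(\mathbf D)$. Put
$$
M_r=1+18L^2\,\mathbb 1\{r\in S\}+k\,\mathbb 1\{r=m\},\qquad N_r=\tfrac12G(X)M_r.
$$

We claim that $\mathbf N$ is feasible. It suffices to consider $\mathbf D'\in\mathcal D$ with optimal action $a\ne m$. Write $g=\Delta(\mathbf D')$ and $Z=\sum_rM_rv_r^2$, with $v_r$ as in (2). By (2), it is enough to prove
$$
w(\mathbf D')\le G(X)Z. \tag{18}
$$

If $|v_m|\ge\eta X$ or $\|\mathbf v\|_2\ge\eta X\sqrt k$, then $Z\ge k\eta^2X^2\ge\Pi X^2$. Hence $G(X)Z\ge\Pi$, and (18) holds.

Assume now that neither inequality holds. Sorting is a contraction in the Euclidean norm, so
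$$
|b(\mathbf D')-b(\mathbf D)|\le\|\mathbf v\|_2/\sqrt k\le\eta X.
$$
Also $\xi_a(\mathbf D')\ge\xi_m(\mathbf D')+g\ge\xi_m(\mathbf D)-\eta X+g$. Therefore
$$
X(\mathbf D')\ge(1-2\eta)X+g. \tag{19}
$$
If $a\notin S$, then $v_a\ge(1-\eta)X+g$. If $a\in S$, we use $v_a-v_m\ge g$, which gives $v_a^2+v_m^2\ge g^2/2$. In both cases,
$$
Z\ge\big(\min\{(1-\eta)X+g,\ 3Lg\}\big)^2. \tag{20}
$$

*Case $g<X/(2L)$.* Here $Lg<1$, so (13) gives $\varphi(g)\le Lg$. By (16) and (19),
$$
w(\mathbf D')\le2L^2g^2G(X).
$$
Since $\eta\le1/8$, inequality (20) gives $Z\ge(7Lg/4)^2\ge2L^2g^2$. This proves (18).

*Case $g\ge X/(2L)$.* Since $\eta\le\theta/(48L)$, we have $2\eta X\le\theta g/2$. Put $z=X+(1-\theta/2)g$. Then $z\le3Lg$, and (19) and (20) give
$$
z\le X(\mathbf D')\le1,\qquad Z\ge z^2.
$$
Put $u=(1-\theta)g$ and $y=(1-\sigma)z$. From $\sigma z\le\theta g/2$ we get $y-X\ge u$. Using (17), (15) and (14) in turn,
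$$
w(\mathbf D')\le\varphi(u)^2G(z)\le\max\{1,\ y^2F(X)\}\le z^2F(X)\le G(X)Z.
$$
This proves (18) again, so $\mathbf N$ is feasible.

Finally, $\nu\le62\Lambda^2/\theta$, so
$$
\sum_rM_r\le R+18L^2(k+1)+k\le R+A\theta^{-2}\Pi\Lambda^6
$$
for an absolute constant $A$. The factor $G(X)$ cancels in $|\mathbf N|/w(\mathbf D)$, and Theorem 1 gives (12). □

For the converse, fix a ladder with $J<R$ and $x_J<1$, and put $b=(1-x_J)/2$. For $1\le j\le J$ and distinct actions $a_1,\dots,a_j$, define the environment $\mathbf D(a_1,\dots,a_j)$ as follows. All feedback is $0$ or $1$, action $a_i$ has expected reward $b+x_i$, and every other action has expected reward $b$. We call this an environment of *level $j$*. Its optimal action is $a_j$ and its gap is $g_j$.

For $p,p'\in[b,1-b]$,
$$
\mathrm{kl}(p,p')=\int_p^{p'}\frac{u-p}{u(1-u)}\,du\le\chi\,(p-p')^2,\qquad\chi=\frac2{1-x_J^2}. \tag{21}
$$

**Lemma 4 (necessity).** *Let $2\le J<R$ and $x_J<1$. Suppose that a scheme is $\epsilon$-optimal on these environments and has unit cost at most $c_j<\infty$ on level $j$. Then*
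$$
\prod_{j=1}^Jc_j\ge\frac{(R-J)^{J-1}}{\chi^J\,x_J^2\prod_{j=2}^Jx_j^2}. \tag{22}
$$
*In particular, if $c_j=R/(2\varphi(g_j)^2)$, then*
$$
\pi_\varphi(\mathbf x)\le R\,\big[(1-J/R)(1-x_J^2)\big]^{-J}. \tag{23}
$$

*Proof.* The family of environments is finite, so all limits as $\mathcal T\to\infty$ are uniform over it. Let $\mathbf D,\mathbf D'$ be two members with different optimal actions. Apply (5) to the event that the output is $m(\mathbf D)$, and use $\mathrm{kl}(p,p')\ge p\ln(1/p')-\ln2$. This gives
$$
\sum_r\mathrm E_{\mathbf D}[n_r(\tau)]\,\mathrm{KL}(\mathbf d_r\|\mathbf d'_r)\ge(1-o(1))\,I_{\mathcal T}(\mathbf D'). \tag{24}
$$
In particular, all the values $I_{\mathcal T}$ are positive and finite for large $\mathcal T$. By (1), an environment of level $j$ satisfies $\mathrm E_{\mathbf D}\tau\le(c_j+o(1))I_{\mathcal T}(\mathbf D)$.

For each $\mathcal T$, we climb the ladder as follows. Choose any $a_1$. Given $\mathbf D_j=\mathbf D(a_1,\dots,a_j)$ with $j<J$, let $a_{j+1}$ be an unused action with the fewest expected selections under $\mathbf D_j$. That number is at most $\mathrm E_{\mathbf D_j}\tau/(R-J)$. The environments $\mathbf D_j$ and $\mathbf D_{j+1}$ differ only in this action, so (21) and (24) give
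$$
I_{\mathcal T}(\mathbf D_{j+1})\le(c_j+o(1))\frac{\chi x_{j+1}^2}{R-J}\,I_{\mathcal T}(\mathbf D_j).
$$

Now return from $\mathbf D_J$ to $\mathbf D_1$. Their optimal actions differ, and every expected reward changes by at most $x_J$. Hence
$$
I_{\mathcal T}(\mathbf D_1)\le(c_J+o(1))\,\chi x_J^2\,I_{\mathcal T}(\mathbf D_J).
$$
Multiplying these $J$ inequalities cancels all the factors $I_{\mathcal T}$ and proves (22). Substituting the stated $c_j$ gives (23). □

#### 3.3.3. Optimal Convergence Rates

For fixed gaps, a simpler family of weights avoids the logarithmic factor in (12).

**Lemma 5.** *Let $h:[0,1]\to(0,\infty)$ be nonincreasing, and let $w(\mathbf D)=h(\xi_{(2)}(\mathbf D))$. Fix $\mathbf D\in\mathcal D$, and suppose that $c_0,c_1\ge0$ satisfy*
$$
h(y)\le c_0+2c_1\big(\xi_{(1)}(\mathbf D)-y\big)^2\quad\text{for all }y\in[0,1].
$$
*Then $V_w(\mathbf D)\le c_0H(\mathbf D)+c_1$.*

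*Proof.* Take a vector admissible in (4), multiply it by $c_0$, and add $c_1$ to its coordinate $m=m(\mathbf D)$. Call the result $\mathbf N$. Let $\mathbf D'\in\mathrm{Alt}_m$ and $y=\xi_m(\mathbf D')$. At least two actions of $\mathbf D'$ have reward at least $y$, so $w(\mathbf D')\le h(y)$. By (2) and (4),
$$
K_{\mathbf N}(\mathbf D,\mathbf D')\ge c_0+2c_1(\xi_{(1)}(\mathbf D)-y)^2\ge h(y).
$$
Thus $\mathbf N$ is feasible. □

We can now prove the main result.

**Theorem 2 (optimal cost of $\epsilon$-optimality).** *Let $R\to\infty$.*

1. *If $\Delta\ln R\to0$, then*
$$
C^*(R,\Delta)=(2+o(1))\frac{R}{\Delta^2\ln^2R}.
$$
*The upper bound holds uniformly for all $\Delta\in(0,1]$.*

2. *If $\Delta\to0$ and $\Delta\ln R\to\infty$, then*
$$
C^*(R,\Delta)=R^{1-(1+o(1))\Delta}.
$$

3. *If $\Delta\in(0,1/2)$ is fixed and $1/\Delta$ is not an integer, then*
$$
C^*(R,\Delta)=\Theta\big(R^{1-1/\lfloor1/\Delta\rfloor}\big),
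$$
*with constants depending only on $\Delta$.*

*Each upper bound is attained by WBLA, which remains $\epsilon$-optimal on all of $\mathcal D$.*

*Proof.* Write $\ell=\ln R$.

*Lower bounds.* Apply (22) to $x_j=j\Delta$, where $2\le J<R$ and $J\Delta<1$. All the resulting environments lie in $\mathcal D_\Delta$, so
$$
C^*(R,\Delta)\ge\frac{(1-J^2\Delta^2)(R-J)^{1-1/J}}{2\Delta^2(J\cdot J!)^{2/J}}\ge\frac{1-J^2\Delta^2}{2}(R-J)^{1-1/J}. \tag{25}
$$
The second inequality uses $x_j\le1$.

For part 1, take $J=\lceil\ell/2\rceil$. Then $R^{-1/J}\ge e^{-2}$, and Stirling's formula gives $(J\cdot J!)^{2/J}\sim J^2/e^2$. The first bound in (25) is therefore at least
$$
(1-o(1))\frac{R}{2\Delta^2J^2}=(2-o(1))\frac{R}{\Delta^2\ell^2}.
$$

For part 2, fix $s\in(0,1)$ and take $J=\lfloor s/\Delta\rfloor$. Constant factors are $R^{o(\Delta)}$ in this regime, so the second bound in (25) is $R^{1-(1+o(1))\Delta/s}$. Then let $s$ tend to $1$.

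For part 3, take $J=\lfloor1/\Delta\rfloor$.

*Upper bounds in parts 1 and 2.* Put $\theta=1/\ell$, $\Pi=R/\ell^9$ and $\Delta'=(1-\theta)\Delta$. The numerator in (12) is then $(1+O(1/\ell))R$. Let
$$
\varphi(g)=\lambda\Delta'\,\mathbb 1\{g\ge\Delta'\}.
$$
A ladder with $\pi_\varphi(\mathbf x)>0$ has $x_j\ge j\Delta'$ for all $j$. It therefore satisfies $J\le1/\Delta'$ and $\pi_\varphi(\mathbf x)\le(\lambda^J/J!)^2$.

For part 1, take $\lambda=\frac12\ln\Pi$. Then $\pi_\varphi\le e^{2\lambda}=\Pi$. On $\mathcal D_\Delta$, Lemma 3 gives
$$
C(\mathbf D)\le(1+o(1))\frac{R}{2\lambda^2\Delta^2}=(2+o(1))\frac{R}{\Delta^2\ell^2}.
$$

For part 2, choose $\lambda$ so that $e\lambda\Delta'=\Pi^{\Delta'/2}$. For large $R$ we have $\lambda\Delta'\ge1$, and so
$$
\frac{\lambda^J}{J!}=(\lambda\Delta')^J\frac{(1/\Delta')^J}{J!}\le(e\lambda\Delta')^{1/\Delta'}=\sqrt\Pi .
$$
Lemma 3 gives $C(\mathbf D)=O(R\,\Pi^{-\Delta'})=R^{1-(1+o(1))\Delta}$ on $\mathcal D_\Delta$.

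*Upper bound in part 3.* Let $J=\lfloor1/\Delta\rfloor$. Since $(J+1)\Delta>1$, we can fix $\Delta'$ with $(1-\Delta)/J<\Delta'<\Delta$. Use Lemma 5 with
$$
h(y)=R^{-\lfloor y/\Delta'\rfloor/J}.
$$
For $\mathbf D\in\mathcal D_\Delta$ we have $\xi_{(2)}\le1-\Delta<J\Delta'$, so $w(\mathbf D)\ge R^{-(J-1)/J}$.

If $y\ge\xi_{(1)}-(\Delta-\Delta')$, then $y\ge\xi_{(2)}+\Delta'$, and hence $h(y)\le R^{-1/J}w(\mathbf D)$. For all other $y$ we have $h(y)\le1$. We may therefore take
$$
c_0=R^{-1/J}w(\mathbf D),\qquad c_1=\frac1{2(\Delta-\Delta')^2}.
$$
Theorem 1 and the bound $H(\mathbf D)\le R/\Delta^2$ give
$$
C(\mathbf D)\le\Big(\frac1{\Delta^2}+\frac1{2(\Delta-\Delta')^2}\Big)R^{1-1/J}. \qquad\square
$$

The weights in Theorem 2 use a lower bound on the gap. The next theorem treats schemes that must serve all gaps together.

**Theorem 3 (unknown gap).** *Consider schemes that are $\epsilon$-optimal on $\mathcal D$.*

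1. *As $R\to\infty$,*
$$
\inf\ \sup_{\mathbf D\in\mathcal D}\Delta(\mathbf D)^2C(\mathbf D)=(1+o(1))\frac R{32},
$$
*where the infimum is over these schemes.*

2. *Fix $\gamma>0$. The following holds if and only if $\gamma>2$: there is a constant $A_\gamma$ such that, for every large $R$, some scheme satisfies*
$$
C(\mathbf D)\le A_\gamma\frac{R\,\ln^\gamma(e/\Delta(\mathbf D))}{\Delta(\mathbf D)^2\ln^2R}\quad\text{for all }\mathbf D\in\mathcal D.
$$

*Both upper bounds are attained by WBLA.*

*Proof. Part 1.* Take $\varphi(g)=4g$. The inequality $4(x_j-x_{j-1})x_{j-1}\le x_j^2$ gives $4g_j/x_j\le x_j/x_{j-1}$ for $j\ge2$. The product in (11) telescopes, and $\pi_\varphi\le16$. Lemma 3 with $\theta=R^{-1/3}$ yields
$$
\Delta(\mathbf D)^2C(\mathbf D)\le\frac{R+O(R^{2/3})}{32}.
$$

Conversely, suppose that $\Delta(\mathbf D)^2C(\mathbf D)\le R/(2\lambda^2)$ on $\mathcal D$, with $\lambda>0$. Apply (23) to $\varphi(g)=\lambda g$ and the ladder $x_j=2^j\delta$, $1\le j\le J=\lfloor\sqrt R\rfloor$. Letting $\delta\to0$ gives
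$$
16(\lambda/4)^{2J}\le R(1-J/R)^{-J}.
$$
Hence $\lambda\le4+o(1)$.

*Part 2, sufficiency.* Let $\gamma>2$ and $\ell=\ln R$. Put $h(g)=\ln^{-\gamma/2}(e/g)$, with $h(0)=0$. This function is increasing, and $\Sigma=\sum_{i\ge0}h(2^{-i})$ is finite. Take
$$
\varphi(g)=\frac{\ell\,g\,h(g)}{8\Sigma}.
$$
In any ladder, the steps ending in $(2^{-i-1},2^{-i}]$ have total length at most $2^{-i}$. Using $\ln u\le u$ and $h(g_j)\le h(x_j)$, we get
$$
\ln\pi_\varphi(\mathbf x)\le2\sum_j\frac{\varphi(g_j)}{x_j}\le\frac{\ell}{4\Sigma}\sum_{i\ge0}2h(2^{-i})=\frac\ell2 .
$$
Lemma 3 with $\Pi=\sqrt R$ and $\theta=1/2$ gives the bound.

*Part 2, necessity.* It suffices to exclude $\gamma=2$. In that case (23) would hold, for some fixed $c>0$ and all large $R$, with
$$
\varphi(g)=\frac{c\,\ell g}{\ln(e/g)}.
$$
For every integer $i$ with $\ln\ell\le i\le\sqrt\ell$, divide $[2^{-i-1},2^{-i}]$ into $J_i=\lfloor c\ell/(16i)\rfloor$ equal steps. Add a first step from $0$ to the lowest point. The resulting ladder has $J=\Theta(\ell\ln\ell)$ and $x_J\to0$.

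For large $R$, a step in block $i$ satisfies $\ln(e/g_j)=1+(i+1)\ln2+\ln J_i\le4i$. Hence
$$
\frac{\varphi(g_j)}{x_j}\ge\frac{c\ell}{8iJ_i}\ge2.
$$
The first step also satisfies $\varphi(g_1)/x_1\ge2$, because $\ln(e/x_1)=O(\sqrt\ell)$. Thus $\pi_\varphi(\mathbf x)\ge4^{J-\sqrt\ell-1}$.

On the other hand, (23) gives $\pi_\varphi(\mathbf x)\le e^\ell2^J$ for large $R$. This is impossible since $J/\ell\to\infty$. □

## 4. Comparisons with State-of-the-Art Schemes

Our comparisons are analytical; no simulations are reported.

### 4.1. Performance in Individual Environments

The saving is not confined to worst-case environments. One weight, depending only on $R$, gives a polynomial gain over the characteristic time whenever the gap is bounded away from zero.

**Theorem 4.** *Let $R\ge3$ and $w(\mathbf D)=(R/\ln^2R)^{-\xi_{(2)}(\mathbf D)}$. Then WBLA satisfies*
$$
C(\mathbf D)\le\Big(1+O\Big(\frac1{\ln R}\Big)\Big)\Big(\frac{\ln^2R}{R}\Big)^{\Delta(\mathbf D)}H(\mathbf D)\quad\text{for all }\mathbf D\in\mathcal D,
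$$
*with an absolute implied constant. For no $c>1$ can $\epsilon$-optimal schemes satisfy $C(\mathbf D)\le R^{-c\Delta(\mathbf D)+o(1)}H(\mathbf D)$ uniformly on $\mathcal D$ as $R\to\infty$.*

*Proof.* Write $\ell=\ln R$. We first show that
$$
H(\mathbf D)\ge(R-1)/\ell. \tag{26}
$$
Let $\mathbf N$ be admissible in (4), let $m=m(\mathbf D)$, and choose $a\ne m$ with $N_a\le(|\mathbf N|-N_m)/(R-1)$. Writing $\delta_0,\delta_1$ for the point masses at $0$ and $1$, replace rows $m$ and $a$ by
$$
\mathbf d'_m=(1-1/R)\mathbf d_m+\delta_0/R,\qquad\mathbf d'_a=\mathbf d_a/R+(1-1/R)\delta_1 .
$$
Then $\xi_m(\mathbf D')\le1-1/R\le\xi_a(\mathbf D')$, so $\mathbf D'\in\mathrm{Alt}_m$. It follows that
$$
1\le\frac{N_m}{R-1}+N_a\ell\le\frac{|\mathbf N|\,\ell}{R-1},
$$
which proves (26).

Let $\kappa=\ln(R/\ell^2)$, which lies in $(0,\ell)$. For $|v|\le1$,
$$
e^{\kappa v}\le1+\kappa v+e^\kappa v^2\le1+\frac1\ell+\Big(\frac{\kappa^2\ell}{4}+e^\kappa\Big)v^2 .
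$$
Apply Lemma 5 with $h(y)=e^{-\kappa y}$, using this inequality at $v=\xi_{(1)}-y$. Theorem 1 gives
$$
C(\mathbf D)\le e^{-\kappa\Delta(\mathbf D)}\Big[\Big(1+\frac1\ell\Big)H(\mathbf D)+\frac{\ell^3}{8}+\frac{R}{2\ell^2}\Big].
$$
By (26), the last two terms are $O(H(\mathbf D)/\ell)$. This proves the bound.

For the last assertion, choose $\Delta\in(1/3,1/2)$ with $c\Delta>1/2$. Such schemes would give $C^*(R,\Delta)\le R^{1-c\Delta+o(1)}=o(\sqrt R)$, contrary to part 3 of Theorem 2. □

### 4.2. Performance in the Worst Case

Track-and-Stop may err less often than its nominal level. Even when credited with its actual accuracy, however, it has a worst-case unit cost linear in $R$.

**Proposition 1.** *Let $R\ge3$ and $0<\Delta\le1/4$. Suppose that an $\epsilon$-optimal scheme has $\mathrm E_{\mathbf D}\tau/\mathcal T\to H(\mathbf D)$ in the environments of the ladder $x_1=\Delta$, $x_2=2\Delta$. Then*
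$$
\sup_{\mathbf D\in\mathcal D_\Delta}C(\mathbf D)\ge\frac{R-1}{240\,\Delta^2}.
$$

*Proof.* By (21), all divergences between rows of these environments are at most $32\Delta^2/3$. Let $\mathbf D_1=\mathbf D(a_1)$. Since $H(\mathbf D_1)\le R/\Delta^2$, some fixed action $a_2\ne a_1$ has at most $(2+o(1))\mathcal T/\Delta^2$ expected selections along an unbounded sequence of thresholds.

Let $\mathbf D_2=\mathbf D(a_1,a_2)$. By (24), $I_{\mathcal T}(\mathbf D_2)\le22\mathcal T$ eventually along this sequence. Raising each suboptimal action of $\mathbf D_2$ in turn to a tie shows that $H(\mathbf D_2)\ge3(R-1)/(32\Delta^2)$. The claim follows from $C(\mathbf D_2)\ge H(\mathbf D_2)/22$. □

The same tie argument, applied to the one-step ladder $x_1=\Delta$, gives
$$
\sup_{\mathbf D\in\mathcal D_\Delta}H(\mathbf D)\ge\frac{(R-1)(1-\Delta^2)}{2\Delta^2}.
$$
Table 1 summarizes the comparison.

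**Table 1.** Worst-case coefficient of $\ln(1/\epsilon)$ as $R\to\infty$.

| Environments | Guarantee given by $H$ | WBLA (optimal) |
|---|---|---|
| Gap $\ge\Delta$, with $\Delta\ln R\to0$ | $\Theta(R/\Delta^2)$ | $(2+o(1))R/(\Delta^2\ln^2R)$ |
| Gap $\ge\Delta$, with $\Delta\to0$ and $\Delta\ln R\to\infty$ | $\Theta(R/\Delta^2)$ | $R^{1-(1+o(1))\Delta}$ |
| Gap $\ge0.3$ | $\Theta(R)$ | $\Theta(R^{2/3})$ |
| Gap $\ge0.4$ | $\Theta(R)$ | $\Theta(R^{1/2})$ |
| All gaps, coefficient of $\Delta(\mathbf D)^{-2}$ | at least $(R-1)/2$ | $(1+o(1))R/32$ |

These results are consistent with the fixed-confidence lower bounds of [4], [5]. As in [3, Theorem 2], the threshold that gives accuracy $1-\epsilon$ at the stated cost depends on the environment. This dependence cannot be removed. By (5), a single rule with error at most $\epsilon<1/2$ throughout $\mathcal D_\Delta$ needs at least
$$
\frac{3(R-1)}{32\Delta^2}\,\mathrm{kl}(1-\epsilon,\epsilon)
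$$
expected interactions in the environment $\mathbf D_1$ of Proposition 1.

## 5. Conclusion

We have strengthened the qualitative $\epsilon$-optimality guarantee of [3] to one with an optimal convergence rate, using a new Bayesian automaton. The number of interactions per unit of $\ln(1/\epsilon)$ is sublinear in the number of actions. A criterion on ladders of expected rewards gives matching upper and lower bounds, including the constants $2$ and $1/32$.

The rates are asymptotic: $\epsilon$ tends to zero before $R$ grows. We have not optimized the lower-order terms or the cost of evaluating (7). Bounds at moderate accuracy, and the leading constant for a fixed gap, remain open.
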